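\documentclass{elsarticle}
\biboptions{authoryear}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Drift estimation from the stationary law in the fractional CKLS model and other equations with a convex potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $dX_t=-\nabla V(X_t)\,dt+dN_t$, where $N$ is any noise with stationary increments. We prove that two strictly convex potentials with the same stationary law and an integrable difference have the same gradient on the support of that law. For fractional Brownian noise with known index $H\in(0,1)$ and strongly convex potentials with Lipschitz gradient, we prove stability estimates. If, moreover, $V$ is known outside a ball of $\R^d$ and $\nabla V$ has Sobolev smoothness $s>\max(1,d/2-1)$, we estimate the drift from $n$ independent stationary observations at the rate $n^{-s/(2s+d+2/H-2)}$. This rate is minimax when $V$ is a multiple of $|x|^2$ outside the ball. For the fractional CKLS model with known $\sigma$, $\beta\in(\frac12,1)$ and $H>1-\beta$, two time averages at any fixed sampling lag give a strongly consistent and asymptotically normal estimator of both drift parameters.
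\end{abstract}

\begin{keyword}
CKLS model \sep fractional Brownian motion \sep stationary law \sep identifiability \sep minimax rate
\MSC[2020] 60G22 \sep 60H10 \sep 62F12 \sep 62G20 \sep 62M09
\end{keyword}

\end{frontmatter}

\section{Introduction}

This paper deals with the equation
\begin{equation}\label{eq:main}
dX_t=-\nabla V(X_t)\,dt+dN_t
\end{equation}
in $\R^d$. The convex potential $V$ is unknown, and the noise $N$ has stationary increments and a known law. The main example of noise is a fractional Brownian motion $B$ with Hurst index $H$. Our starting point is the fractional version \citep{KM} of the interest rate model of \citet{CKLS},
\begin{equation}\label{eq:ckls}
dr_t=(a-br_t)\,dt+\sigma r_t^\beta\,dB_t,\qquad \tfrac12<\beta<1.
\end{equation}
The substitution $y=r^{1-\beta}$ brings it to the form \eqref{eq:main}, with a potential that is convex in $y$ and linear in $(a,b)$.

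For Wiener noise, \citet{MRD} estimate $(a,b)$ from time averages of powers of $r$, extending a method of \citet{DMR}. Asymptotic normality of this estimator was obtained in \citet{AN}. Estimators of this type use only the stationary law, so they do not need closely spaced observations. However, they are derived by integrating the explicit stationary density by parts. Nonparametric results such as those of \citet{SD} rest on the Fokker--Planck equation. Neither tool is available for a nonlinear equation with $H\ne\frac12$, and it is not clear that the stationary law determines the drift at all.

\citet{PTV} built a general estimation procedure for dissipative fractional equations on this identifiability property, and \citet{HR} extended it to further parameters. Both papers assume the property, and verify it for Ornstein--Uhlenbeck processes and their small perturbations. Other drift estimators for nonlinear fractional equations \citep{NT,HNZ,CM} use a continuous record or a vanishing sampling lag.

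We obtain three results.
\begin{enumerate}
\item Under an integrability condition, the stationary law determines the gradient of a strictly convex potential on its support, whatever the noise (Theorem~\ref{th:id}). In particular, for given $H$ and noise intensity it determines every scalar drift that is Lipschitz and strongly dissipative.
\item For fractional noise and strongly convex potentials with Lipschitz gradient, we find how ill-posed the inversion is (Theorem~\ref{th:stab}). If the potential is known outside a ball and the drift has smoothness $s>\max(1,d/2-1)$, the drift can be estimated from $n$ independent stationary observations at the rate
\[
n^{-s/(2s+d+2/H-2)}.
\]
No estimator does better when the known part is a multiple of $|x|^2$ (Theorems~\ref{th:upper} and~\ref{th:lower}). For $H\le\frac12$, one stationary path sampled at a fixed lag gives the same upper bound.
\item In \eqref{eq:ckls} with known $\sigma$, $\beta$ and $H>1-\beta$, the averages of $r^{1-2\beta}$ and $r^{2-2\beta}$ yield a strongly consistent and asymptotically normal estimator of $(a,b)$ (Theorem~\ref{th:ckls}).
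\end{enumerate}

Integration by parts is replaced by an identity for two solutions driven by the same noise. It shows that the map from potentials to stationary laws is monotone. Uniqueness is deduced from a similar monotonicity in \citet{HK} and \citet{LL}. The exponent $1/(2H)$ in our estimates is the regularizing exponent of fractional Brownian motion \citep{CG}. That theory bounds $\int g(X_t)\,dt$ from above, whereas we need a bound from below.

Section~\ref{sec:prel} collects auxiliary facts. Identification and stability are proved in Section~\ref{sec:id}. Section~\ref{sec:np} treats nonparametric estimation, and Section~\ref{sec:ckls} treats the CKLS model.

\section{Preliminaries}\label{sec:prel}

Let $N$ be a c\`adl\`ag process indexed by $\R$, with $N_0=0$. A solution $X$ of \eqref{eq:main} on $\R$ is called \emph{stationary} if the law of $(X_{t+\cdot},N_{t+\cdot}-N_t)$ does not depend on $t$. The law of $X_0$ is its \emph{stationary law}. Except in Sections~\ref{sec:any} and~\ref{sec:ckls}, we work under the following condition.

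\begin{asm}
$N=B$ is a standard $d$-dimensional fractional Brownian motion with known $H\in(0,1)$. For fixed $0<\mu<L$, the potential belongs to the class $\mathcal C$ of all $V\in C^1(\R^d)$ such that $V-\frac\mu2|x|^2$ is convex, $\nabla V$ is $L$-Lipschitz and $|\nabla V(0)|\le L$.
\end{asm}

Put $\gamma=1/(2H)$ and $\jp\xi=(1+|\xi|^2)^{1/2}$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $\|g\|_{\Hs^r}^2=\int\jp\xi^{2r}|\hat g(\xi)|^2d\xi$. The letters $c,C$ denote positive constants that do not depend on $V\in\mathcal C$. We use the representation
\[
B_t=c_H\int_\R\big((t-u)_+^{H-1/2}-(-u)_+^{H-1/2}\big)\,dW_u,
\]
where $W$ is a two-sided Wiener process. Its increments up to time $t$ generate $\F_t$.

Fix $\lambda\in(\mu,L)$ and let $O_t=\int_{-\infty}^te^{-\lambda(t-u)}dB_u$. This is a moving average of $dW$ whose kernel is equivalent to $c_Hu^{H-1/2}$ at zero. Hence, given $\F_u$, the vector $O_t$ is Gaussian with independent components of variance
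\begin{equation}\label{eq:lnd}
\mathbf{Var}(O^1_t\mid\F_u)\ge c\min(t-u,1)^{2H},\qquad t\ge u.
\end{equation}

\begin{prop}\label{pr:basic}
Let $V\in\mathcal C$.
\begin{enumerate}
\item Any two solutions satisfy $|X_t-\tilde X_t|\le e^{-\mu(t-u)}|X_u-\tilde X_u|$ for $t\ge u$.
\item There is a unique stationary solution $X^V$. It is an adapted functional of $B$, and $(X^V_{i\Delta})_i$ is ergodic for each $\Delta>0$.
\item $\|X_0^V\|_q\le C_q$ for all $q$.
\end{enumerate}
\end{prop}

\begin{proof}
These facts are known; see \citet{GKN} and \citet{Hairer}. The first follows from strong convexity, which also gives
$\frac d{dt}|X_t-O_t|\le-\mu|X_t-O_t|+C(1+|O_t|)$.
Start from $O_{t_0}$ at time $t_0$ and let $t_0\to-\infty$. This produces $X^V$ and the moment bounds. Uniqueness follows from the first statement, and ergodicity from the independence of the increments of $W$.
\end{proof}

The law of $X^V_0$ is denoted by $\pi_V$.

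We next recall the fractional Girsanov transformation \citep[cf.][]{NO}. For $f$ defined on $[0,T]$, let $\K f=f$ if $H=\frac12$, and otherwise
\[
(\K f)_t=c_H'\times
\begin{cases}
\int_0^t(t-u)^{-H-1/2}f_u\,du,&H<\frac12,\\[3pt]
t^{1/2-H}f_t+(H-\frac12)\int_0^t(t-u)^{-H-1/2}(f_t-f_u)\,du,&H>\frac12.
\end{cases}
\]
The constant $c_H'$ is chosen so that $c_H\int_0^t(t-u)^{H-1/2}(\K f)_u\,du=\int_0^tf_u\,du$. Fix $(H-\frac12)_+<\kappa<\kappa'<H$ and put $\vartheta=1-\kappa/\kappa'$. The definition and interpolation between H\"older norms give
\begin{equation}\label{eq:K}
\|\K f\|_{L^2[0,T]}\le C_T\|f\|_{C^\kappa}\le C_T\|f\|_\infty^{\vartheta}\|f\|_{C^{\kappa'}}^{1-\vartheta}.
\end{equation}
For $H\le\frac12$ the left-hand side is at most $C_T\|f\|_\infty$. In the next two statements $\F_0$ may be enlarged by variables independent of $W$.

\begin{lem}\label{le:girs}
Let $dX_t=-\nabla V(X_t)dt+dB_t$ and $dY_t=F(t,Y_t)dt+dB_t$ on $[0,T]$, where $X_0=Y_0$ and the Lipschitz function $F$ are $\F_0$-measurable. Put $f_t=-\nabla V(Y_t)-F(t,Y_t)$ and
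\[
\rho=\exp\Big\{\int_0^T\K f\cdot dW-\frac12\int_0^T|\K f|^2dt\Big\}.
\]
Then $\E[\phi(X)\mid\F_0]=\E[\rho\,\phi(Y)\mid\F_0]$ for every measurable functional $\phi\ge0$.
\end{lem}

\begin{proof}
Let $\tau_k(Y)$ be the time at which $\int_0^t|\K f|^2$ reaches $k$. Under the measure with density $\rho$ stopped at $\tau_k(Y)$, Girsanov's theorem shows that $Y$ solves the equation of $X$ up to that time. So the formula holds with the indicators of $\{\tau_k(X)>T\}$ and $\{\tau_k(Y)>T\}$ inserted on the two sides. By \eqref{eq:K}, both indicators increase to one.
\end{proof}

\begin{cor}\label{co:tv}
Let $X$ be as above and $dX'_t=(e_t-\nabla V(X'_t))dt+dB_t$ on $[0,1]$, where $X_0'$ and the Lipschitz function $e$ are $\F_0$-measurable. Put $\delta=X_0-X_0'$.
\begin{enumerate}
\item If $H\le\frac12$, the conditional laws of $X_1$ and $X_1'$ given $\F_0$ are within $C(|\delta|+\|e\|_\infty)$ in total variation.
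\item For any $H$, if $e=0$ and $X'=X^V$, the law of $X_1$ is within $C\|\delta\|_2^\vartheta$ of $\pi_V$ in total variation.
\end{enumerate}
\end{cor}

\begin{proof}
Apply Lemma~\ref{le:girs} to $Y_t=X_t'+(1-t)\delta$. Then $Y_1=X_1'$ and
\[
f=\nabla V(X')-\nabla V(Y)-e+\delta,\qquad \|f\|_\infty\le(L+1)|\delta|+\|e\|_\infty.
\]
By Pinsker's inequality, the squared distance is at most the (conditional) mean of $\|\K f\|_{L^2}^2$. This proves the first statement. For the second we may assume $\|\delta\|_2\le1$. Then $\|f\|_{C^{\kappa'}}\le C(|\delta|+\|X^V\|_{C^{\kappa'}})$ has a bounded second moment, and we use \eqref{eq:K} and H\"older's inequality.
\end{proof}

\begin{lem}\label{le:avg}
Let $\phi$ be a continuous adapted process with values in a fixed Euclidean space. Suppose that $|\E[\phi_t\mid\F_u]|\le(1+(t-u)/\tau)^{-2}$ for all $u\le t$ in an interval $I$. Then for deterministic $|w|\le1$ and $q\ge2$,
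\[
\Big\|\int_Iw_t\phi_t\,dt\Big\|_q\le C\sqrt q\,\min\big(|I|,\sqrt{\tau|I|}\big).
\]
\end{lem}

\begin{proof}
Since $|\phi|\le1$, we may assume $|I|>\tau$. Divide $I$ into $\lceil|I|/\tau\rceil$ equal parts. The conditional expectations of the integral at the division points form a martingale. Its initial value is bounded by $\tau$ and its increments by $3\tau$. Apply Azuma's inequality.
\end{proof}

Finally, we measure dependence by resampling, as in \citet{Wu}. Fix $\Delta>0$ and let $P_j=\E[\,\cdot\mid\F_{j\Delta}]-\E[\,\cdot\mid\F_{(j-1)\Delta}]$. Replace the increments of $W$ on $[-\Delta,0]$ by an independent copy, and mark the resulting objects by a prime. For $X=X^V$ we have
\begin{equation}\label{eq:proj}
P_0\phi(X_t)=\E[\phi(X_t)-\phi(X_t')\mid\F_0].
\end{equation}
For $t>0$ the process $B'-B$ has the derivative
\begin{equation}\label{eq:e}
e_t=c_H(H-\tfrac12)\int_{-\Delta}^0(t-u)^{H-3/2}\,d(W'-W)_u.
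\end{equation}
Integration by parts gives $|e_t|\le\zeta t^{H-3/2}$ for $t\ge1$, where $\zeta$ has all moments. Also $\frac d{dt}|X'_t-X_t|\le-\mu|X'_t-X_t|+|e_t|$. Therefore, for $t\ge1$,
\begin{equation}\label{eq:dep}
\|X_t'-X_t\|_q+\big\|\sup_{u\ge t}|e_u|\big\|_q\le C_q\times
\begin{cases}t^{H-3/2},&H\ne\frac12,\\ e^{-\mu t},&H=\frac12.\end{cases}
\end{equation}
This argument uses only strong convexity and the finiteness of moments.

\section{Identification of the drift}\label{sec:id}

\subsection{Arbitrary noise}\label{sec:any}

Let $N$ be any c\`adl\`ag process with stationary increments. Let $V_1,V_2$ be convex $C^1$ functions on an open convex set $G\subset\R^d$, and put
\[
D_i(y,x)=V_i(y)-V_i(x)-\nabla V_i(x)\cdot(y-x)\ge0.
\]
Suppose that \eqref{eq:main} with potential $V_i$ has a $G$-valued stationary solution $X^i$, with stationary law $\pi_i$. We realize $X^1$ and $X^2$ with the same noise, conditionally independently given $N$. Then the pair $(X^1,X^2)$ is stationary.

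\begin{thm}\label{th:id}
If $U=V_1-V_2$ is integrable with respect to $\pi_1$ and $\pi_2$, then
\begin{equation}\label{eq:id}
\int U\,d(\pi_2-\pi_1)=\E\big[D_1(X_0^2,X_0^1)+D_2(X_0^1,X_0^2)\big].
\end{equation}
Suppose also that one of the potentials is strictly convex and that $\int U\,d\pi_1=\int U\,d\pi_2$, which holds in particular if $\pi_1=\pi_2$. Then $\nabla V_1=\nabla V_2$ on the support of $\pi_1$ in $G$.
\end{thm}

\begin{proof}
The noise cancels in $Z=X^1-X^2$, so $Z$ is absolutely continuous and
\begin{align*}
\frac12\frac d{dt}|Z_t|^2&=-\nabla V_1(X^1_t)\cdot Z_t+\nabla V_2(X^2_t)\cdot Z_t\\
&=U(X_t^2)-U(X_t^1)-D_1(X_t^2,X_t^1)-D_2(X_t^1,X_t^2).
\end{align*}
Integrate over $[0,1]$. We see that $|Z_1|^2-|Z_0|^2$ has an integrable positive part. By stationarity, $|Z_1|^2\wedge k-|Z_0|^2\wedge k$ has mean zero. As $k\to\infty$, its positive and negative parts increase to those of $|Z_1|^2-|Z_0|^2$. So the latter variable is integrable with mean zero, and \eqref{eq:id} follows.

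Under the additional conditions the right-hand side of \eqref{eq:id} vanishes, and strict convexity gives $Z\equiv0$. Then $\nabla U(X_t^1)=0$ for almost all $t$. Thus $\nabla U=0$ $\pi_1$-a.e., and $\nabla U$ is continuous.
\end{proof}

\begin{remark}
Neither the gradient structure nor convexity can be dropped from the theorem. For planar Wiener noise, adding an infinitesimal rotation to the drift $-x$ does not change the stationary law. For $N_t=\cos(t+\Theta)-\cos\Theta$ with $\Theta$ uniform on $[0,2\pi]$, the potentials $\pm x^2/2$ have stationary solutions that are sinusoids of the same amplitude. We do not know whether nonconvex confining potentials are identifiable under fractional noise.
\end{remark}

\subsection{Stability under fractional noise}

We return to the Assumption. Let $\ball$ be a closed ball of radius $r_0>0$ centred at the origin. The main estimate is the following.

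\begin{lem}\label{le:coer}
For all $V\in\mathcal C$ and all continuous $g\colon\R^d\to\R^d$ supported in $\ball$,
\[
\E\Big|\int_0^1g(X_t^V)\,dt\Big|^2\ge c\,\|g\|_{\Hs^{-\gamma}}^2.
\]
In particular, since $r_0$ is arbitrary, $\pi_V$ has full support.
\end{lem}

\begin{proof}
We compare $X=X^V$ with all translates of the noise and apply Plancherel's formula in the translation. By stationarity we may replace $[0,1]$ by $[1,2]$.

Take a smooth function $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[1,2]$. For $z\in\R^d$ apply Lemma~\ref{le:girs} on $[0,2]$ to $Y_t^z=X_0+z\chi(t)+B_t$. Here $f^z=-\nabla V(Y^z)-z\chi'$, and we call the density $\rho_z$. For every $z$,
\begin{equation}\label{eq:shift}
\E\Big|\int_1^2g(X_t)\,dt\Big|^2=\E\Big[\rho_z\Big|\int_1^2g(z+X_0+B_t)\,dt\Big|^2\Big].
\end{equation}

For $z,z'$ in a bounded set,
\[
\|f^z-f^{z'}\|_\infty\le C|z-z'|,\qquad \|f^z\|_{C^{\kappa'}}\le C(1+|X_0|+\|B\|_{C^{\kappa'}}).
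\]
By \eqref{eq:K} and the Burkholder--Davis--Gundy inequality, $\|\log\rho_z\|_q\le C_q$ and $\|\log\rho_z-\log\rho_{z'}\|_q\le C_q|z-z'|^\vartheta$ for all $q$. Kolmogorov's criterion gives a continuous version for which $\E\sup_z|\log\rho_z|\le C$ on that set. So for each $p>0$ we can choose first $r$ and then $\varepsilon>0$, independently of $V$, such that the event
\[
A=\Big\{|X_0|+\sup_{[0,2]}|B|\le r,\quad\inf_{|z|\le r+r_0}\rho_z\ge\varepsilon\Big\}
\]
has probability at least $1-p$.

On $A$, the inner integral on the right of \eqref{eq:shift} vanishes for $|z|>r+r_0$. Integrating \eqref{eq:shift} over $|z|\le r+r_0$ and using Plancherel's formula, we obtain
\begin{equation}\label{eq:planch}
\E\Big|\int_1^2g(X_t)\,dt\Big|^2\ge c_p\int|\hat g(\xi)|^2\,\E\big[|\Gamma(\xi)|^2\mathbf 1_A\big]\,d\xi,
\end{equation}
where $\Gamma(\xi)=\int_1^2e^{i\xi\cdot B_t}dt$. Put $\tau=\jp\xi^{-1/H}$. Then
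\[
\E|\Gamma(\xi)|^2=\int_1^2\!\!\int_1^2e^{-|\xi|^2|t-u|^{2H}/2}\,dt\,du\ge c_1\tau.
\]
For $1\le u\le t\le2$,
\[
|\E[e^{i\xi\cdot B_t}\mid\F_u]|=e^{-c|\xi|^2(t-u)^{2H}}\le C(1+(t-u)/\tau)^{-2},
\]
so Lemma~\ref{le:avg} gives $\|\Gamma(\xi)\|_4^2\le C_1\tau$. By the Cauchy--Schwarz inequality,
$\E[|\Gamma(\xi)|^2\mathbf 1_A]\ge(c_1-C_1\sqrt p)\,\tau$.
The constants $c_1,C_1$ do not depend on $p$ or $\xi$, and $\tau=\jp\xi^{-2\gamma}$. It remains to take $p$ small in \eqref{eq:planch}.
\end{proof}

\begin{thm}\label{th:stab}
Let $V_1,V_2\in\mathcal C$, $U=V_1-V_2$, $\pi_i=\pi_{V_i}$, and let $\mathcal W$ be the quadratic Wasserstein distance between $\pi_1$ and $\pi_2$.
\begin{enumerate}
\item $\|\nabla U\|_{L^2(\pi_2)}\le C\,\mathcal W^{H/(2+H)}$. In particular, $\pi_1=\pi_2$ implies $\nabla V_1=\nabla V_2$ on $\R^d$.
\item If $U$ ranges over a fixed finite-dimensional space, then $\|\nabla U\|_{L^2(\pi_2)}\le C'\mathcal W$, where $C'$ depends on that space and on $V_2$.
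\item If $U$ is supported in $\ball$, then
\begin{equation}\label{eq:coer}
\int U\,d(\pi_2-\pi_1)\ge c\,\|U\|_{\Hs^{1-\gamma}}^2.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Let $X^i=X^{V_i}$ and $Z=X^1-X^2$. By \eqref{eq:id},
\begin{equation}\label{eq:Z}
\mu\|Z_0\|_2^2\le\int U\,d(\pi_2-\pi_1).
\end{equation}
Since $\dot Z=-(\nabla V_1(X^1)-\nabla V_1(X^2))-\nabla U(X^2)$, we also have
\begin{equation}\label{eq:gZ}
\Big\|\int_0^\tau\nabla U(X_t^2)\,dt\Big\|_2\le(2+L)\|Z_0\|_2,\qquad 0<\tau\le1.
\end{equation}
Put $G=\|\nabla U\|_{L^2(\pi_2)}$. Taylor's formula along an optimal coupling bounds the right-hand side of \eqref{eq:Z} by $G\mathcal W+L\mathcal W^2$.

1. We have $\|X_t^2-X_0^2\|_2\le Ct^H$ for $t\le1$, so \eqref{eq:gZ} gives $\tau G\le C\|Z_0\|_2+C\tau^{1+H}$. Both $\|Z_0\|_2$ and $\mathcal W$ are bounded on $\mathcal C$. Optimizing in $\tau$, we get
\[
G^{2+2/H}\le C\|Z_0\|_2^2\le C(G\mathcal W+\mathcal W^2).
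\]
Thus either $G\le\mathcal W$ or $G^{1+2/H}\le C\mathcal W$, and the bound follows in both cases. The last assertion holds because $\pi_2$ has full support.

2. The supremum over $\tau$ of the left-hand side of \eqref{eq:gZ} is a norm of $\nabla U$, again because $\pi_2$ has full support. In finite dimension it is equivalent to $G$. Hence $G^2\le C'(G\mathcal W+\mathcal W^2)$, which gives the claim.

3. Lemma~\ref{le:coer}, \eqref{eq:Z} and \eqref{eq:gZ} yield the lower bound $c\|\nabla U\|^2_{\Hs^{-\gamma}}$. This controls the part of $\|U\|^2_{\Hs^{1-\gamma}}$ with $|\xi|\ge1$. For $|\xi|\le1$ write $e^{-i\xi\cdot x}=\partial_1\phi_\xi(x)$ on $\ball$, with $\phi_\xi\in C_c^\infty$ bounded in $\Hs^\gamma$. Then $|\hat U(\xi)|=|\int\phi_\xi\,\partial_1U|\le C\|\nabla U\|_{\Hs^{-\gamma}}$.
\end{proof}

\section{Nonparametric estimation of the drift}\label{sec:np}

Fix a known $V_0\in\mathcal C$ and $s,M>0$, and set
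\[
\mathcal V=\{V\in\mathcal C:\ \operatorname{supp}(V-V_0)\subset\ball,\ \|V-V_0\|_{\Hs^{s+1}}\le M\}.
\]
This set is convex. By the Arzel\`a--Ascoli theorem it is compact for uniform convergence of functions and gradients, and we give it this topology.

\subsection{Construction of the estimator and its rate}

\begin{lem}\label{le:vi}
For each probability measure $\nu$ on $\R^d$ there is a unique $V_\nu\in\mathcal V$ such that
\begin{equation}\label{eq:vi}
\int(V-V_\nu)\,d(\nu-\pi_{V_\nu})\ge0\quad\text{for all }V\in\mathcal V.
\end{equation}
The map $\nu\mapsto V_\nu$ is continuous for weak convergence, and $V_{\pi_V}=V$ for $V\in\mathcal V$.
\end{lem}

\begin{proof}
By \eqref{eq:Z}, the map $V\mapsto\pi_V$ is weakly continuous on $\mathcal V$. So $\varphi(\tilde V,V)=\int(\tilde V-V)\,d(\nu-\pi_{\tilde V})$ is continuous in $\tilde V$, affine in $V$ and zero on the diagonal. For such a function on a compact convex set, the inequality of \citet{Fan} provides $\tilde V$ with $\sup_V\varphi(\tilde V,V)\le0$. This is \eqref{eq:vi}.

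Let $V_1,V_2$ solve \eqref{eq:vi} for $\nu_1,\nu_2$. Test each inequality with the other solution, add them, and use \eqref{eq:coer}:
\begin{equation}\label{eq:basic}
c\|V_1-V_2\|_{\Hs^{1-\gamma}}^2\le\int(V_1-V_2)\,d(\nu_2-\nu_1).
\end{equation}
This proves uniqueness. The functions $V_1-V_2$ are uniformly bounded and uniformly Lipschitz, and $\mathcal V$ is compact, so it also proves continuity. The last assertion is clear.
\end{proof}

Our estimator is $V_n^*=V_{\nu_n}$, where $\nu_n$ is the empirical measure of $n$ observations. For $H=\frac12$ we have $\pi_V\propto e^{-2V}$, and \eqref{eq:vi} is the likelihood equation for an independent sample. For other $H$, no likelihood is needed.

\begin{thm}\label{th:upper}
Let $V\in\mathcal V$ and $\Delta>0$.
\begin{enumerate}
\item For any $H$, if any solution is observed at the times $\Delta,\dots,n\Delta$, then $\nabla V_n^*\to\nabla V$ uniformly, a.s.
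\item Let $s>d/2-1$. Suppose that the observations are independent with law $\pi_V$, or that $H\le\frac12$ and they are $X^V_\Delta,\dots,X^V_{n\Delta}$. Then
\[
\sup_{V\in\mathcal V}\E\|\nabla V_n^*-\nabla V\|_{L^2(\R^d)}^2\le Cn^{-2s/(2s+d+2/H-2)}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
1. By Proposition~\ref{pr:basic}, $\nu_n\to\pi_V$ weakly a.s. Apply Lemma~\ref{le:vi}.

2. We first check that
\begin{equation}\label{eq:var}
\E|\hat\nu_n(\xi)-\hat\pi_V(\xi)|^2\le C/n\quad\text{for all }\xi.
\end{equation}
For independent observations this is clear. In the second case let $|\phi|\le1$ and $t\ge2$. In \eqref{eq:proj}, condition first on $\F_{t-1}$ and the resampled increments, and apply Corollary~\ref{co:tv} on $[t-1,t]$. Together with \eqref{eq:dep}, this gives $\sum_{k\ge0}\|P_0\phi(X_{k\Delta})\|_2\le C$. Now
\[
\sum_{i=1}^n\big(\phi(X_{i\Delta})-\E\phi(X_0)\big)=\sum_{k\ge0}\sum_{i=1}^nP_{i-k}\phi(X_{i\Delta}),
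\]
and each inner sum has orthogonal terms. This proves \eqref{eq:var}.

Put $U=V_n^*-V$. For $R\ge1$ define
\begin{gather*}
w(\xi)=\jp\xi^{2-2\gamma}+R^{-2(s+\gamma)}\jp\xi^{2s+2},\\
S^2=\int w|\hat U|^2d\xi,\qquad \Xi^2=\int\frac{|\hat\nu_n-\hat\pi_V|^2}{w}\,d\xi.
\end{gather*}
By \eqref{eq:basic}, Fourier inversion and the Cauchy--Schwarz inequality, $\|U\|^2_{\Hs^{1-\gamma}}\le CS\Xi$. Hence $S^2\le CS\Xi+4M^2R^{-2(s+\gamma)}$, and so $S^2\le C\Xi^2+CR^{-2(s+\gamma)}$.

Since $2\gamma-2+d>0$ and $2s+2>d$, \eqref{eq:var} gives $\E\,\Xi^2\le CR^{2\gamma-2+d}/n$. Finally, $\jp\xi^2\le R^{2\gamma}w(\xi)$. Therefore
\[
\E\|\nabla U\|_{L^2}^2\le CR^{2\gamma}\E S^2\le C\big(R^{4\gamma-2+d}/n+R^{-2s}\big).
\]
The result follows with
\begin{equation}\label{eq:R}
R=n^{1/(2s+d+4\gamma-2)}.\qedhere
\end{equation}
\end{proof}

\subsection{Optimality of the rate}

\begin{thm}\label{th:lower}
Let $V_0(x)=\lambda|x|^2/2$ with $\mu<\lambda<L$, let $s>1$, and let the observations be independent with law $\pi_V$. Then for large $n$,
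\[
\inf_{F_n}\sup_{V\in\mathcal V}\E\|F_n-\nabla V\|_{L^2(\ball)}^2\ge c\,n^{-2s/(2s+d+2/H-2)},
\]
where the infimum is over all estimators.
\end{thm}

\begin{proof}
\emph{Step 1: the alternatives.} Define $R$ by \eqref{eq:R}. Fix an integer $\ell\ge2/H$ and a nonzero $\psi=\partial_1^\ell\psi_0$ with $\psi_0\in C_c^\infty$. Choose $K\asymp R^d$ points $x_j$ such that the functions $\psi_0(R(x-x_j))$ have disjoint supports in $\ball$. For $\omega\in\{0,1\}^K$ and $\varepsilon\in(0,1)$ put
\[
U_\omega(x)=\varepsilon R^{-s-1}\sum_j\omega_j\psi(R(x-x_j)),\qquad V_\omega=V_0+U_\omega.
\]
The derivatives of $U_\omega$ of order $k$ are bounded by $C_k\varepsilon R^{k-s-1}$. By interpolation, $\|U_\omega\|_{\Hs^{s+1}}\le C\varepsilon$. So $V_\omega\in\mathcal V$ for small $\varepsilon$.

Let $T=\log^2R$. Let $Q_\omega$ be the law at time $T$ of the solution with potential $V_\omega$ started from $O_0$. By Proposition~\ref{pr:basic}, and Corollary~\ref{co:tv} applied on $[T-1,T]$,
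\begin{equation}\label{eq:surr}
\|Q_\omega^{\otimes n}-\pi_{V_\omega}^{\otimes n}\|_{\rm TV}\le Cne^{-cT}\to0.
\end{equation}
Write $\pi_0=\pi_{V_0}=\mathcal N(0,\varsigma^2I)$, which is the law of $O_T$. We shall prove that, uniformly in $\omega$,
\begin{equation}\label{eq:chi}
\|dQ_\omega/d\pi_0-1\|_{L^2(\pi_0)}\le(C\varepsilon+o(1))R^{1-s-2\gamma}.
\end{equation}
Drop the index $\omega$ and put
\[
f_t=-\nabla U(O_t),\qquad \mathcal M=\int_0^T\K f\cdot dW,\qquad S=\|\K f\|_{L^2[0,T]}.
\]
By Lemma~\ref{le:girs}, $(dQ/d\pi_0)(O_T)=\E[\rho\mid O_T]$ with $\rho=e^{\mathcal M-S^2/2}$.

\emph{Step 2: linearization.} Let $\tau=R^{-1/H}$, so that $\tau^{1/2-H}=R^{1-\gamma}$. We claim that
\begin{equation}\label{eq:S}
\|S\|_q\le C\sqrt q\,\delta_R\quad(q\ge2),\qquad\delta_R=T^2R^{1-s-\gamma}.
\end{equation}
For $H=\frac12$ this follows from $|f|\le CR^{-s}$.

For $H>\frac12$ we have $\|f_t-f_u\|_q\le C\sqrt qR^{-s}\min(1,R|t-u|^H)$. The definition of $\K$ gives $\|(\K f)_t\|_q\le C\sqrt qR^{-s}(t^{1/2-H}+\tau^{1/2-H})$, which implies \eqref{eq:S}.

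For $H<\frac12$, note that $\nabla U$ is $R^{-\ell}\partial_1^\ell$ applied to a function bounded by $CR^{-s}$. Integrate by parts $\ell$ times against the conditional density of $O_t$ and use \eqref{eq:lnd}. For $0\le t-u\le1$ we get
\[
|\E[f_t\mid\F_u]|\le CR^{-s}\min\{1,(R(t-u)^H)^{-\ell}\}\le CR^{-s}(1+(t-u)/\tau)^{-2}.
\]
Split the integral defining $(\K f)_t$ into the pieces $t-u\in[2^{-k-1},2^{-k}]$, $k\ge0$, and at most $T$ further pieces of length at most one. Lemma~\ref{le:avg} gives
\begin{align*}
\|(\K f)_t\|_q&\le C\sqrt qR^{-s}\Big(\sum_{k\ge0}2^{k(H+1/2)}\min\big(2^{-k},\sqrt{\tau2^{-k}}\big)+T\sqrt\tau\Big)\\
&\le C\sqrt q\,TR^{-s}\tau^{1/2-H}.
\end{align*}
So \eqref{eq:S} holds in all cases.

Since $\delta_R\to0$, \eqref{eq:S} implies $\E\rho^4\le(\E e^{28S^2})^{1/2}\le C$ for large $n$. Also $\|\log\rho\|_8\le C\delta_R$. From $|e^x-1-x|\le x^2(1+e^x)$ we obtain
\begin{equation}\label{eq:rem}
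\|\rho-1-\mathcal M\|_2\le C\delta_R^2=o(R^{1-s-2\gamma}),
\end{equation}
where the last step uses $s>1$.

\emph{Step 3: the linear term.} Shifting $W$ by $\int\K f$ shifts $O_T$ by $\int_0^Te^{-\lambda(T-t)}f_t\,dt$. For a polynomial $\phi$, Gaussian integration by parts therefore gives
\[
\E[\phi(O_T)\mathcal M]=-\int_0^Te^{-\lambda t}\,\E[\nabla\phi(O_t)\cdot\nabla U(O_0)]\,dt.
\]
In this step $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi_0)$. Let $\phi_k,U_k$ be the Hermite components of degree $k$, and let $\varrho$ be the autocorrelation function of a component of $O$. By Mehler's formula, the last expectation equals
$\varsigma^{-2}\sum_{k\ge1}k\varrho(t)^{k-1}\langle\phi_k,U_k\rangle$.
By \eqref{eq:lnd}, $\varrho(t)^2\le1-c\min(t,1)^{2H}$, so $\int_0^\infty e^{-\lambda t}|\varrho(t)|^{k-1}dt\le Ck^{-\gamma}$. Hence
\begin{equation}\label{eq:lin}
\big\|\E[\mathcal M\mid O_T]\big\|_2^2\le C\sum_{k\ge1}k^{2-2\gamma}\|U_k\|^2.
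\end{equation}

Two bounds control this sum. First,
\[
\sum_{k\ge1}k^2\|U_k\|^2=\|\varsigma^2\operatorname{tr}\nabla^2U-x\cdot\nabla U\|^2\le C\varepsilon^2R^{2-2s}.
\]
Second, for a centred polynomial $\phi$, $\ell$ integrations by parts give
\[
|\langle U,\phi\rangle|\le C\varepsilon R^{-s-1-\ell}\sum_{j\le\ell}\|\partial_1^j\phi\|\le C\varepsilon R^{-s-1-\ell}\Big(\sum_{k\ge1}k^\ell\|\phi_k\|^2\Big)^{1/2}.
\]
By duality, $\sum_{k\ge1}k^{-\ell}\|U_k\|^2\le C\varepsilon^2R^{-2s-2-2\ell}$. Since $-\ell\le2-2\gamma\le2$,
\[
k^{2-2\gamma}\le R^{4-4\gamma}\big((k/R^2)^2+(k/R^2)^{-\ell}\big).
\]
So the right-hand side of \eqref{eq:lin} is at most $C\varepsilon^2R^{2-2s-4\gamma}$. With \eqref{eq:rem}, this proves \eqref{eq:chi}.

\emph{Step 4: conclusion.} By \eqref{eq:chi} and \eqref{eq:R}, the Kullback--Leibler divergence of $Q_\omega^{\otimes n}$ from $Q_0^{\otimes n}=\pi_0^{\otimes n}$ is at most $(C\varepsilon^2+o(1))R^d$. The Varshamov--Gilbert lemma gives at least $2^{K/8}$ nonzero vectors $\omega$ at Hamming distance at least $K/8$ from each other and from $0$. Their drifts are $c\varepsilon R^{-s}$-separated in $L^2(\ball)$.

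For small $\varepsilon$, the divergences are below $\frac1{16}\log2^{K/8}$. Fano's inequality \citep[Thm.~2.5]{Tsy} then shows that every estimator has error at least $c\varepsilon R^{-s}/2$, with probability bounded away from zero, under one of the laws $Q_\omega^{\otimes n}$. By \eqref{eq:surr}, the same holds under $\pi_{V_\omega}^{\otimes n}$.
\end{proof}

\begin{remark}
The Sobolev index in \eqref{eq:coer} cannot be increased, since the proof of Theorem~\ref{th:upper} would then contradict Theorem~\ref{th:lower}. The lower bound concerns independent observations. We make no optimality claim for a single path, where the order of the observations carries further information.
\end{remark}

\section{Estimation of $(a,b)$ in the fractional CKLS model}\label{sec:ckls}

Let $\sigma>0$, $\beta\in(\frac12,1)$ and $H\in(1-\beta,1)$ be known, and let $\theta=(a,b)\in(0,\infty)^2$. Put $\alpha=\beta/(1-\beta)>1$ and $N=(1-\beta)\sigma B$. By a solution of \eqref{eq:ckls} we mean $r=y^{1/(1-\beta)}$, where $y>0$ and
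\begin{equation}\label{eq:y}
dy_t=(1-\beta)(ay_t^{-\alpha}-by_t)\,dt+dN_t.
\end{equation}
For $H>\frac12$ this is \eqref{eq:ckls} with the pathwise integral, and for $H=\frac12$ it is the Stratonovich equation. For $H<\frac12$ we take it as the definition. The potential is
\[
V_\theta=\theta\cdot\Phi,\qquad\Phi(y)=(1-\beta)\Big(\frac{y^{1-\alpha}}{\alpha-1},\ \frac{y^2}2\Big)^{\!\top},\qquad V_\theta''\ge\mu_\theta:=(1-\beta)b.
\]
Note that $y^{1-\alpha}=r^{1-2\beta}$ and $y^2=r^{2-2\beta}$. We begin with two lemmas. The positivity argument in the first is of the kind used by \citet{HNS} and \citet{KM}.

\begin{lem}\label{le:y}
Equation \eqref{eq:y} has a unique positive global solution from each positive initial value, and any two solutions approach each other at the rate $e^{-\mu_\theta t}$. There is a stationary solution $y^\theta$ that is an adapted functional of $B$. For each $q\in\R$, $\E(y_0^\theta)^q$ is bounded locally uniformly in $\theta$.
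\end{lem}

\begin{proof}
Contraction follows from $V_\theta''\ge\mu_\theta$. Let $y$ be a positive solution on $[t_0,t]$. Apply variation of constants from the last time at which $y\le1$, or from $t_0$ if there is none. After integrating the noise term by parts, we get
\[
y_t\le\max(1,y_{t_0})+a/b+3\sup_{u\le t}e^{-\mu_\theta(t-u)/2}|N_t-N_u|.
\]
Fix $\eta\in(1-\beta,H)$. Let $\Lambda$ be the sum of $\mu_\theta\sup y$ and the $\eta$-H\"older seminorm of $N$, both over $[\max(t_0,t-1),t]$. For $h\le\min(1,t-t_0)$ and $u\in[t-h,t]$, equation \eqref{eq:y} gives
\[
y_u+(1-\beta)a\int_u^ty_v^{-\alpha}dv\le y_t+\Lambda h^\eta.
\]
This bounds $y$ on $[t-h,t]$. Inserting that bound into the integral with $u=t-h$, we obtain
\[
y_t\ge((1-\beta)ah)^{1-\beta}-\Lambda h^\eta.
\]
Since $\eta>1-\beta$, the solution stays away from zero on bounded intervals. For $t\ge t_0+1$, the choice $h=c(1+\Lambda)^{-1/(\eta+\beta-1)}$ bounds $1/y_t$ by a multiple of a power of $1+\Lambda$.

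Now take $y_{t_0}=1$ and let $t_0\to-\infty$. By contraction the solutions converge locally uniformly. The limit $y^\theta$ inherits both bounds, which proves the remaining assertions.
\end{proof}

Define
\begin{gather*}
m(\theta)=\E\Phi(y_0^\theta),\qquad \mathcal E_{u,t}=\exp\Big\{-\int_u^tV_\theta''(y_v^\theta)\,dv\Big\},\\
\Psi_t=\int_{-\infty}^t\mathcal E_{u,t}\Phi'(y_u^\theta)\,du,\qquad J=\E[\Phi'(y_0^\theta)\Psi_0^\top].
\end{gather*}

\begin{lem}\label{le:m}
The map $m$ is a homeomorphism of $(0,\infty)^2$ onto an open set. It is differentiable, and its Jacobian $-J$ is invertible.
\end{lem}

\begin{proof}
For $h\in\R^2\setminus\{0\}$, the function $h\cdot\Phi'(y)=(1-\beta)(h_2y-h_1y^{-\alpha})$ has at most one zero. The process $y^\theta$ is not constant, because $B$ is not linear. So $h\cdot\Phi'(y^\theta)$ does not vanish identically, and Theorem~\ref{th:id} with $U=h\cdot\Phi$ shows that $m(\theta+h)\ne m(\theta)$.

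Let $Z=y^{\theta+h}-y^\theta$, and let $A_t\ge\mu_{\theta+h}$ be the mean of $V''_{\theta+h}$ between $y_t^\theta$ and $y_t^{\theta+h}$. Then $\dot Z=-AZ-h\cdot\Phi'(y^\theta)$, so
\[
Z_t=-\int_{-\infty}^te^{-\int_u^tA}\,h\cdot\Phi'(y_u^\theta)\,du.
\]
As $h\to0$, this gives $Z\to0$ and hence $A\to V_\theta''(y^\theta)$, locally uniformly. By dominated convergence, $Z_0=-h\cdot\Psi_0+o(|h|)$ in every $L^q$. Taylor's formula and Lemma~\ref{le:y} yield $m(\theta+h)=m(\theta)-Jh+o(|h|)$.

Divide \eqref{eq:id} by $|h|^2$ and pass to the limit along rays. We get $h^\top Jh\ge\mu_\theta\E(h\cdot\Psi_0)^2$. If the right-hand side is zero, then $h\cdot\Psi\equiv0$. Since $\dot\Psi=-V_\theta''(y^\theta)\Psi+\Phi'(y^\theta)$, it follows that $h\cdot\Phi'(y^\theta)\equiv0$, so $h=0$. Thus $J$ is invertible. Invariance of domain completes the proof.
\end{proof}

Suppose that $r$ starts from $r_0>0$ and is observed at a fixed lag $\Delta>0$. Set
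\[
\hat\theta_n=m^{-1}\Big(\frac1n\sum_{i=1}^n\Phi\big(r_{i\Delta}^{1-\beta}\big)\Big),
\]
with an arbitrary value if the argument is outside the range of $m$. Let $G_t=\Phi'(y_t^\theta)\int_{-\infty}^t\mathcal E_{u,t}\,du$ and $v=\E G_0$.

\begin{thm}\label{th:ckls}
For $\frac12<\beta<1$ and $1-\beta<H<1$, the estimator $\hat\theta_n$ is strongly consistent, and
\[
n^{\min(1/2,\,1-H)}(\hat\theta_n-\theta)\xrightarrow{d}\mathcal N\big(0,J^{-1}\Sigma(J^{-1})^\top\big),
\]
where
\[
\Sigma=\begin{cases}
\sum_{k\in\mathbb Z}\mathbf{Cov}\big(\Phi(y_0^\theta),\Phi(y_{k\Delta}^\theta)\big),&H\le\frac12,\\[3pt]
(1-\beta)^2\sigma^2\Delta^{2H-2}\,vv^\top,&H>\frac12.
\end{cases}
\]
\end{thm}

\begin{proof}
Write $y=y^\theta$. By Lemma~\ref{le:y} and the Borel--Cantelli lemma, $y_{i\Delta}^{\pm1}=O(i)$ a.s., while $r_{i\Delta}^{1-\beta}-y_{i\Delta}$ decays exponentially. Hence $\sum_i|\Phi(r_{i\Delta}^{1-\beta})-\Phi(y_{i\Delta})|<\infty$ a.s., and we may work with $y$. Strong consistency follows from the ergodic theorem and Lemma~\ref{le:m}. By the delta method, it remains to prove that
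\[
n^{-\max(1/2,H)}\sum_{i=1}^n\big(\Phi(y_{i\Delta})-m(\theta)\big)\xrightarrow{d}\mathcal N(0,\Sigma).
\]
Let $y'$ be the resampled version of $y$. Both \eqref{eq:proj} and \eqref{eq:dep} apply to it.

Let $H\le\frac12$. Then \eqref{eq:dep}, H\"older's inequality and Lemma~\ref{le:y} give $\sum_k\|P_0\Phi(y_{k\Delta})\|_2<\infty$. For adapted stationary functions of an i.i.d.\ sequence, this condition implies the central limit theorem with the long-run covariance \citep{Hannan,Wu}.

Let $H>\frac12$, and let $A_t\ge\mu_\theta$ be the mean of $V_\theta''$ between $y_t$ and $y_t'$. Then
\[
y_t'-y_t=e^{-\int_1^tA}(y_1'-y_1)+(1-\beta)\sigma\int_1^te^{-\int_u^tA}e_u\,du.
\]
Put $\xi=W_0-W_{-\Delta}$. As $t\to\infty$, \eqref{eq:e} gives $t^{3/2-H}e_t\to c_H(H-\frac12)(\xi'-\xi)$, and \eqref{eq:dep} gives $A_t-V_\theta''(y_t)\to0$, both in every $L^q$. Substitute $u=t-w$ and multiply by $t^{3/2-H}$. The integrand is then bounded in $L^4$ by $Ce^{-\mu_\theta w}(1+w)$, so dominated convergence yields
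\[
t^{3/2-H}\big(\Phi(y_t')-\Phi(y_t)\big)-c_*G_t(\xi'-\xi)\to0\quad\text{in }L^2,
\]
where $c_*=(1-\beta)\sigma c_H(H-\frac12)$. By stationarity and reverse martingale convergence, $\E[G_t\mid\F_0]\to v$ in $L^4$. Since $\xi'$ is centred and independent of $W$, \eqref{eq:proj} gives $t^{3/2-H}P_0\Phi(y_t)\to c_*v\xi$ in $L^2$.

Similarly, by \eqref{eq:e}, $t^{3/2-H}P_0(N_t-N_{t-\Delta})/\Delta\to c_*\xi$. So the centred sequence
\[
\zeta_i=\Phi(y_{i\Delta})-m(\theta)-v\,(N_{i\Delta}-N_{(i-1)\Delta})/\Delta
\]
satisfies $\|P_0\zeta_k\|_2=o(k^{H-3/2})$. By orthogonality of the projections,
\[
\Big\|\sum_{i=1}^n\zeta_i\Big\|_2^2\le\sum_{j\le n}\Big(\sum_{i=\max(1,j)}^n\|P_0\zeta_{i-j}\|_2\Big)^2=o(n^{2H}).
\]
Finally, $n^{-H}vN_{n\Delta}/\Delta$ has exactly the law $\mathcal N(0,\Sigma)$.
\end{proof}

\begin{remark}
We have no closed form for $m$. It is the mean of a stationary solution with known coefficients, so it can be evaluated by simulation. For $H>\frac12$ the limit covariance has rank one, because the leading error is proportional to $B_{n\Delta}$. We do not claim that $\hat\theta_n$ is efficient.
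\end{remark}

\end{document}
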